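\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{open}{Open Problem}
\newtheorem{remark}{Remark}
\newcommand{\ldim}{\mathsf{Ldim}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\T}{\mathcal{T}}

\title{Online learning with an approximate Littlestone oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of Littlestone dimension $d$ can be learned online with $d$ mistakes, given an oracle for the Littlestone dimension of its subclasses. Given only a consistent oracle, $3^d$ mistakes are needed, as Kozachinskiy and Steifer showed. We study the oracles in between. They return a set of consistent functions whose Littlestone dimension is within $a$ of the largest possible.

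We show that for all $1\le a\le d$ the optimal mistake bound with such an oracle is $2^{d-a}3^a$, up to a factor of $2^{o(d)}$. In particular, an error of one in the dimension raises the optimal number of mistakes from $d$ to $(2+o(1))^d$. The lower bound holds for randomized learners and for any number of oracle calls.
\end{abstract}

\section{Introduction}

\paragraph*{Overview of the problem.}
In online learning, an adversary shows points $x\in X$ one at a time. The learner guesses the value of an unknown function $f\colon X\to\{0,1\}$ at each of them and is then told the answer. The function is promised to lie in a class $H$. Littlestone~\cite{lit} proved that the best achievable bound on the number of wrong guesses is a combinatorial parameter $\ldim(H)$, now named after him. His Standard Optimal Algorithm (SOA) splits the functions that fit the past examples by their value at the new point, and sides with the part of larger dimension.

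Computing these dimensions is hard under standard assumptions~\cite{fl,mr}. It is therefore natural to ask how much the learner loses if it knows less about them.

\paragraph*{Oracles for online learning.}
Assos et al.~\cite{assos} removed the dimensions altogether. Their learner sees $H$ only through a \emph{consistent oracle}, which supplies one function of $H$ that fits a given sample. It makes $2^{O(d)}$ mistakes when $\ldim(H)=d$. Kozachinskiy and Steifer~\cite{ks} obtained the bound $O(256^d)$ and proved that $3^d$ mistakes are unavoidable. Attias, Hanneke and Ramaswami~\cite{ahr} proved an $\Omega(2^d)$ lower bound for randomized learners that may run empirical risk minimization on arbitrary samples.

One may hope to improve these results by giving the oracle back part of the power that SOA uses, for example the ability to estimate the dimension. The lower bounds above do not cover such oracles. Manurangsi and Rubinstein~\cite[Section 1.1]{mr} pointed out that no guarantee for the learner was known to follow from an approximation of the dimension. We determine what follows when the approximation is given as an oracle.

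\paragraph*{Our results.}
Let $H_S$ be the set of functions in $H$ that fit a sample $S$. An \emph{$a$-approximate oracle} reports whether $H_S$ is empty. If it is not, the oracle returns $2^\ell$ functions of $H_S$ forming a class of dimension $\ell$, for some $\ell\ge\ldim(H_S)-a$. Thus it gives an estimate of the dimension together with functions that attain the estimate. For $a=0$ it suffices to run SOA. For $a=d$ it may always return a single function, as the consistent oracle does.

As in~\cite{assos,ks}, the learner does not know $H$, and its queries are built from points that the adversary has shown. We let it include the current point, choose any labels, and make any finite number of queries. Let $M(d,a)$ be the optimal mistake bound of a deterministic learner on classes of dimension at most $d$. Littlestone's theorem gives $M(d,0)=d$.

\begin{theorem}\label{thm:main}
For all $d\ge2$ and $1\le a\le d$,
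\[
2^{d-a}\,3^a\cdot 2^{-O(d/\log d)}\ \le\ M(d,a)\ \le\ 2^{d-a}\,3^a\cdot O(d^4).
\]
The lower bound also holds for the expected number of mistakes of randomized learners.
\end{theorem}

The lower bound is our main result. For $a=1$, its oracle computes the dimension exactly, except that it does not distinguish $d$ from $d-1$. Even so, $2^{d-o(d)}$ mistakes are needed. Going from the consistent oracle to an oracle that is off by one thus lowers the base of the exponent from $3$ to $2$, and no further. The same proofs settle multiplicative errors.

\begin{cor}\label{cor:mult}
Fix $\alpha>1$. If the oracle guarantees $\ell\ge\ldim(H_S)/\alpha$ instead, then the optimal mistake bound is $\big(3\cdot(2/3)^{1/\alpha}+o(1)\big)^d$.
\end{cor}

\paragraph*{Techniques.}
The lower bound starts from a familiar fact: the Boolean cube of dimension $k$ is a union of two Hamming balls, each of Littlestone dimension about $k/2$. The oracle can therefore return large cubes which lose half of their dimension as soon as the next point arrives. This already gives a bound of order $2^{d/2}$. For the right exponent, we combine it with covering codes and with a variant of the ternary construction of~\cite{ks}. From that paper we take the use of the first differing digit, and the idea of bounding the dimension by a learner that keeps an informative point and recovers one digit per mistake.

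The algorithm for the upper bound is the phased weighted majority of Assos et al.~\cite{assos}, with whole sets added to the pool of voters. Our contribution there is the analysis. Like the analysis of $\gamma$-advanced sets in~\cite{ks}, it bounds the dimension of all subsets of the oracle's answers at once.

\medskip
Our oracle returns functions, but not the points of a tree that they shatter. We show in Remark~\ref{rem:tree} that $\Omega(2^{d/2})$ mistakes are needed even if it returns the tree too. We do not know the exact base for that oracle, or for one that returns no functions.

\begin{open}
What is the optimal base for $a=1$ if the oracle also returns a shattered tree, whose points may be used in later queries? What is it if the oracle only reports emptiness and the number $\ell$?
\end{open}

\paragraph*{Organization.}
Section~\ref{sec:prel} collects the facts we need about the Littlestone dimension. Section~\ref{sec:model} defines the model and proves the bound $\Omega(2^{d/2})$. The upper bound of Theorem~\ref{thm:main} is proved in Section~\ref{sec:alg}, and the lower bound in Section~\ref{sec:lower}.

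\section{Preliminaries}\label{sec:prel}

The domain $X$ is an infinite set, $\log$ is the binary logarithm, and $\dist$ is the Hamming distance. A \emph{sample} $S$ is a finite set of pairs $(x,y)\in X\times\{0,1\}$. For $H\subseteq\{0,1\}^X$ we write $H_S=\{f\in H: f(x)=y\text{ for all }(x,y)\in S\}$.

Consider a complete binary tree whose inner nodes carry points of $X$, and in which the two edges leaving a node carry the bits $0$ and $1$. Each path from the root to a leaf spells a sample $S$. The class $H$ \emph{shatters} the tree if $H_S\neq\varnothing$ for all these samples. For non-empty $H$, the \emph{Littlestone dimension} $\ldim(H)$ is the largest depth of a shattered tree. We use the following results of~\cite{lit}.

\begin{prop}\label{prop:basic}
Let $H$ be a non-empty class of finite Littlestone dimension.
\begin{enumerate}[(a)]
\item $\ldim(H)$ is the least mistake bound of a deterministic online learner that knows $H$.
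\item If $H$ is finite, the majority vote of the functions that fit the past examples (\emph{halving}) makes at most $\log|H|$ mistakes. In particular, $\ldim(H)\le\log|H|$.
\item If a point splits $H$ into two non-empty parts according to the value at this point, then one of the parts has dimension at most $\ldim(H)-1$.
\end{enumerate}
\end{prop}

An \emph{$\ell$-witness} is a set of $2^\ell$ functions of dimension $\ell$. A class $H$ contains an $\ell$-witness for each $0\le\ell\le\ldim(H)$: take one function per leaf of a shattered tree. The next statement is a convenient form of the Sauer--Shelah lemma for trees (see, e.g.,~\cite{bhaskar}).

\begin{prop}\label{prop:sauer}
If $A$ is a non-empty subset of an $\ell$-witness $G$, then $|A|\le(4/3)^\ell\,3^{\ldim(A)}$.
\end{prop}
\begin{proof}
We use induction on $\ell$; the case $\ell=0$ is clear. The root of a depth-$\ell$ tree shattered by $G$ splits $G$ into two $(\ell-1)$-witnesses. If $A$ lies in one of them, we are done. Otherwise, Proposition~\ref{prop:basic}(c) gives
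\[|A|\le(4/3)^{\ell-1}\big(3^{\ldim(A)}+3^{\ldim(A)-1}\big)=(4/3)^\ell\,3^{\ldim(A)}.\qedhere\]
\end{proof}

\section{The model and a first lower bound}\label{sec:model}

\begin{definition}
An \textbf{$a$-approximate oracle} for $H$ maps each sample $S$ to $\varnothing$ if $H_S$ is empty, and otherwise to an $\ell$-witness contained in $H_S$, where $\ell\ge\ldim(H_S)-a$. A \textbf{$k$-truncated oracle} is defined in the same way, with $\ell=\min\{k,\ldim(H_S)\}$.
\end{definition}

If $\ldim(H)\le d$, then a $(d-a)$-truncated oracle is $a$-approximate.

Before the game, Adversary secretly fixes a class $H$ with $\ldim(H)\le d$, an $a$-approximate oracle for $H$, and a function $f\in H$. Each round has three steps.
\begin{itemize}
\item Adversary shows a point $x\in X$.
\item Learner calls the oracle finitely many times. The samples may contain any points shown so far, including $x$, with any labels. Learner receives the returned functions in full.
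\item Learner predicts $f(x)$ and is told its value.
\end{itemize}
The number $M(d,a)$ is the least bound on the number of mistakes that a deterministic Learner can guarantee.

\subsection*{A template for hard classes}

Both of our lower bounds use classes of the following form. A \emph{$k$-scheme} consists of:
\begin{itemize}
\item a non-empty finite linearly ordered set $\T$ of \emph{times};
\item a $k$-witness $\{p_u:u\in\{0,1\}^k\}$ of functions on a finite set $Z$, such that at each point at most half of the functions equal $1$;
\item a bit $g(t,u,j)$ for all times $t<j$ and all $u\in\{0,1\}^k$.
\end{itemize}
Inside $X$, choose a \emph{public} point $x_j$ for each $j\in\T$, and a copy $Z_{t,b}$ of $Z$ for each $t\in\T$ and $b\in\{0,1\}$, all disjoint. The points of the copies are \emph{private}. For $y\in\{0,1\}^\T$, the class $H^y$ consists of the functions $f_{t,b,u}$ with
\[
f_{t,b,u}(x_j)=\begin{cases}y_j&\text{if }j<t,\\ b&\text{if }j=t,\\ g(t,u,j)&\text{if }j>t,\end{cases}
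\]
which equal $p_u$ on $Z_{t,b}$ and $0$ at all remaining points. For fixed $t$ and $b$, these functions form a $k$-witness. We call it a \emph{block} of time $t$.

\begin{lemma}\label{lem:scheme}
Fix a $k$-scheme. For every deterministic Learner there are $y$ and a $k$-truncated oracle for $H^y$ with which Adversary forces $|\T|$ mistakes. Against a randomized Learner, Adversary forces $|\T|/2$ mistakes in expectation.
\end{lemma}
\begin{proof}
Adversary shows the public points in increasing order, with labels $y$. These labels are realized by any $f_{t,y_t,u}$ in which $t$ is the last time. Only samples of public points can be queried, so we only describe the oracle on them.

Let $t$ be the largest time such that $x_t$ occurs in $S$, or the first time if $S$ is empty. Let $A$ be the set of functions of time at most $t$ that fit $S$. If some function of a later time fits $S$, then all labels in $S$ agree with $y$. In that case $A$ contains the whole block $(t,y_t)$. Hence either $A=H^y_S$ or $\ldim(A)\ge k$. We therefore get a $k$-truncated oracle as follows: return $\varnothing$ if $A$ is empty, and otherwise a $\min\{k,\ldim(A)\}$-witness in $A$, selected by a fixed rule that depends only on $A$.

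The set $A$ is determined by $S$ and by the bits $y_j$ with $j<t$. So everything that Learner sees before predicting the label of a public point is determined by the earlier labels. Against a deterministic Learner, we choose each label opposite to the prediction. Against a randomized one, a uniformly random $y$ causes $|\T|/2$ mistakes in expectation, and so some fixed $y$ causes at least as many.
\end{proof}

It remains to find schemes with many times and with $\ldim(H^y)\le d$ for all $y$. We verify this inequality using Proposition~\ref{prop:basic}(a), by describing a learner that knows $y$ and makes at most $d$ mistakes. To distinguish it from Learner, we call it \emph{Insider}. We denote its objective function by $f=f_{t,b,u}$. Insider always repeats the known value at a point it has already seen, and predicts $0$ at points that are neither public nor private.

Insider starts with the \emph{opening}: it predicts $y_j$ at $x_j$ and $0$ at private points. The opening ends with the first mistake at a private point or the second mistake at a public point.

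\begin{lemma}\label{lem:opening}
If the opening ends at a private point, Insider can finish with at most $k+1$ mistakes in total. If it ends at a public point, Insider knows a time $j^*>t$ with $g(t,u,j^*)=f(x_{j^*})\ne y_{j^*}$.
\end{lemma}
\begin{proof}
A private point with value $1$ reveals $t$ and $b$ and leaves at most $2^{k-1}$ candidates for $u$. At most two mistakes have been made, and halving adds at most $k-1$. A mistake at $x_j$ implies $j\ge t$. So after two such mistakes, the later of the two times is larger than $t$.
\end{proof}

\begin{prop}\label{prop:simple}
For $d\ge7$ we have $M(d,1)\ge2^{\lfloor(d-7)/2\rfloor}$.
\end{prop}
\begin{proof}
Take $k=d-1$, $Z=\{1,\ldots,k\}$, $p_u(i)=u_i$ and $|\T|=2^{\lfloor(d-7)/2\rfloor}$. Let $g(t,u,j)$ be the majority bit of $u$, with ties resolved to $0$.

By Lemma~\ref{lem:opening}, we may assume that after two mistakes Insider knows the majority bit $\sigma$. The values at public points now depend only on $(t,b)$, so halving makes at most $\log|\T|+1$ more mistakes there. At private points, Insider predicts $0$ until a mistake reveals $(t,b)$. Afterwards it predicts $\sigma$ on $Z_{t,b}$ and $0$ on the other copies, which costs at most $k/2$ mistakes. The total is at most $\log|\T|+4+k/2\le d$, and Lemma~\ref{lem:scheme} applies.
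\end{proof}

\begin{remark}\label{rem:tree}
Proposition~\ref{prop:simple} remains true if the oracle also returns a depth-$\ell$ tree shattered by its $\ell$-witness, and Learner may query the points of this tree. Add to $Z$ a point carrying the majority bit, and take infinitely many copies of each block, each with its own private points. Insider's analysis does not change.

Now let $S$ be a sample without contradictory labels, and let $t$ be the largest time of a public or private point in it (the first time if $S$ is empty). If $S$ labels a private point by $1$, then $H^y_S$ lies in one block, on which all public points after $x_t$ duplicate the majority point. Otherwise, if $S$ disagrees with $y$ before time $t$, then on $H^y_S$ all public points after $x_t$ duplicate $x_t$. In the remaining case, a whole block of time $t$ fits $S$. In each case the oracle can answer with functions and points of time at most $t$, using only the bits $y_j$ with $j<t$. The proof of Lemma~\ref{lem:scheme} then goes through.
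\end{remark}

\section{The algorithm}\label{sec:alg}

\begin{theorem}\label{thm:upper}
For $1\le a\le d$ we have $M(d,a)=O(d^4\,2^{d-a}3^a)$.
\end{theorem}

\begin{proof}
Let $\varepsilon=1/(12d)$, and let $G_0$ be the oracle's answer to the empty sample. Phase $j=1,2,\ldots$ runs the weighted majority algorithm~\cite{lw} as follows.
\begin{enumerate}
\item Give weight $1$ to each function in $G_0\cup\dots\cup G_{j-1}$. Let $R$ be their number, and let $L=\lceil2\varepsilon^{-2}\ln(2R)\rceil$.
\item Predict by the weighted majority. After each mistake, multiply the weights of the functions that were wrong by $1-\varepsilon$.
\item Stop after $L$ mistakes, and let $W_j$ be the list of the $L$ examples on which they occurred. Let $G_j$ be the oracle's answer to the sample $S_j=W_1\cup\dots\cup W_j$.
\end{enumerate}

At the end of phase $j$, the total weight is at most $Re^{-\varepsilon L/2}$. A function that is wrong on $\nu$ examples of $W_j$ has weight $(1-\varepsilon)^\nu\ge e^{-\varepsilon(1+\varepsilon)\nu}$. Since $\ln R\le\varepsilon^2L/2$, we get $\nu\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac L2\ge(\frac12-\varepsilon)L$. Therefore:
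\begin{itemize}
\item[$(*)$] for $i<j$, each function of $G_i$ is wrong on at least a $(\frac12-\varepsilon)$-fraction of $W_j$; for $i\ge j$, each function of $G_i$ is right on all of $W_j$.
\end{itemize}
In particular, the sets $G_i$ are disjoint.

If $G_i$ is an $\ell$-witness, give each of its functions \emph{mass} $(3/4)^\ell$, and write $\mu(A)$ for the total mass of a set $A$. Then $\mu(G_i)=(3/2)^\ell$. By Proposition~\ref{prop:sauer}, $\mu(A)\le3^{\ldim(A)}$ for every non-empty $A\subseteq G_i$. We show that nearly the same holds for sets that meet many answers.

\begin{lemma}\label{lem:mass}
Every non-empty finite $A\subseteq\bigcup_iG_i$ satisfies $\mu(A)\le24d\cdot3^{\ldim(A)}$.
\end{lemma}
\begin{proof}
Let $\rho=(\frac13-2\varepsilon)^{-1}=3/(1-\frac1{2d})$. We prove $\mu(A)\le\varepsilon^{-1}\rho^{\ldim(A)}$ by induction on $|A|$. This suffices, since $\rho^\ell\le2\cdot3^\ell$ for $\ell\le d$.

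If $\mu(A\cap G_i)\ge\varepsilon\mu(A)$ for some $i$, then $\mu(A)\le\varepsilon^{-1}3^{\ldim(A)}$, as needed. Otherwise, let $j$ be the first index such that $G_0\cup\dots\cup G_j$ holds more than $\frac23$ of the mass of $A$. Then $G_0\cup\dots\cup G_{j-1}$ holds between $\frac23-\varepsilon$ and $\frac23$ of it. By $(*)$ and averaging, there is an example in $W_j$ on which the wrong functions of $A$ have mass at least $(\frac12-\varepsilon)(\frac23-\varepsilon)\mu(A)\ge\mu(A)/\rho$. Again by $(*)$, the functions of $A$ that are right on this example have mass at least $\mu(A)/3\ge\mu(A)/\rho$. One of these two parts has dimension at most $\ldim(A)-1$. Applying the induction hypothesis to it finishes the proof.
\end{proof}

Put $S_0=\varnothing$, fix $\ell\le d$, and consider the indices $i$ with $\ldim(H_{S_i})=\ell$. Each of the corresponding answers $G_i$ has mass at least $(3/2)^{\ell-a}$. All of them lie in one class of dimension $\ell$, namely in $H_{S_i}$ for the first such $i$. By Lemma~\ref{lem:mass}, the total number of oracle calls is thus at most
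\begin{equation}\label{eq:calls}
\sum_{\ell=0}^d24d\cdot3^\ell(2/3)^{\ell-a}\le48d\cdot2^{d-a}3^a .
\end{equation}
This also bounds the number of phases. Each answer has at most $2^d$ functions, so $\ln(2R)=O(d)$, and every phase has $O(d^3)$ mistakes.
\end{proof}

\section{The $2^{d-a}3^a$ lower bound}\label{sec:lower}

By Lemma~\ref{lem:scheme} with $k=d-a$, the lower bound of Theorem~\ref{thm:main} follows from the next result.

\begin{theorem}\label{thm:lower}
For all large enough $d$ and all $0\le k<d$, there is a $k$-scheme with
\[|\T|\ge2^k\,3^{d-k}\cdot2^{-O(d/\log d)}\]
such that $\ldim(H^y)\le d$ for every $y$.
\end{theorem}

The upper bound suggests what to build. Up to a polynomial factor, Proposition~\ref{prop:sauer} is tight for Hamming balls of radius $k/4$, so we cut each block into such balls. Lemma~\ref{lem:mass} is tight if each mistake at a public point leaves a third of the candidates, so the public points will carry a ternary encoding of the time and the ball together. The difficulty is that private points may arrive before Insider has identified the ball. To handle this, we arrange that every single bit of the encoding roughly halves the dimension of the block, as the majority bit did in Proposition~\ref{prop:simple}.

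\paragraph*{Notation.}
All asymptotic notation refers to $d\to\infty$ and is uniform in $k$. Let $\gamma=\frac34\log3-1<0.19$, and set
\[
m=\lceil8d/\log d\rceil,\qquad q=\lceil d^{1/8}\rceil,\qquad s=\lceil\sqrt d\rceil .
\]
Let $N$ be the least power of two with $N\ge d+qm$, and let $K=\lceil6N/m\rceil$. Then
\[
q^m\ge2^d,\qquad N=O(d^{9/8}),\qquad K=O(d^{1/8}),\qquad Ks=o(m).
\]

\paragraph*{The block.}
Cut the positions $1,\ldots,k$ into at most $s$ consecutive \emph{segments}, each of length at most $s$. The set $Z$ consists of the pairs $(w,i)$, where $1\le i\le k$ and $w$ is a binary string that fills exactly the segments before the one containing $i$. Define
\[
p_u(w,i)=\begin{cases}u_i&\text{if $w$ is a prefix of $u$,}\\0&\text{otherwise.}\end{cases}
\]
These functions shatter the depth-$k$ tree that reads $u_1,\ldots,u_k$ in order. At each point, at most half of them equal $1$.

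We attach two kinds of data to a string $u$. First, for a segment of length $\lambda$, fix a set of \emph{centers} in $\{0,1\}^\lambda$, and assign to every string of length $\lambda$ a center at distance at most $\lambda/4$. By the usual random construction of covering codes~\cite{cover}, $2^{\gamma\lambda}(\lambda+1)^{O(1)}$ centers suffice. Indeed, a ball of radius $\lambda/4$ has $V\ge2^{(1-\gamma)\lambda}(\lambda+1)^{-O(1)}$ elements, and $\lceil\lambda2^\lambda/V\rceil$ random balls miss a given string with probability at most $e^{-\lambda}<2^{-\lambda}$.

Second, take the first $k$ columns of an $N\times N$ Hadamard matrix, and write the resulting rows as strings $\chi_1,\ldots,\chi_N\in\{0,1\}^k$. Let $\chi_r^0=\chi_r$, and let $\chi_r^1$ be its complement. We say that $u$ \emph{forces the bit $\beta$ at $r$} if
\[\dist(u,\chi_r^\beta)<k/2-d/40 .\]
At most one bit is forced at each $r$. Since the columns are orthogonal,
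\[\sum_{r=1}^N\big(k-2\,\dist(u,\chi_r)\big)^2=Nk .\]
A position with a forced bit contributes more than $(d/20)^2$ to this sum. Hence $u$ forces bits at no more than $F=\lceil400N/d\rceil=O(d^{1/8})$ positions.

The \emph{type} of $u$ consists of the centers of its segments and of the set of pairs $(r,\beta)$ such that $u$ forces $\beta$ at $r$. There are at most $2^{\gamma k}(s+1)^{O(s)}(2N+1)^F$ types. Let $c$ be the least integer such that there are at most $2^c$ types. Then
\begin{equation}\label{eq:c}
0\le c\le\gamma k+o(m).
\end{equation}

\begin{lemma}\label{lem:block}
Consider online learning of an unknown $p_u$ on $Z$.
\begin{enumerate}[(a)]
\item Given a list of at most $K$ types that includes the type of $u$, one can make at most $k/4+(K+1)s$ mistakes.
\item Given $r$ and $\beta$ such that $u$ does not force $1-\beta$ at $r$, one can make at most $k/2+d/40+s$ mistakes.
\end{enumerate}
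\end{lemma}
\begin{proof}
We keep a known prefix $w$ of $u$, initially empty, and a guess for the segment that follows $w$. A new point $(w',i)$ is treated as follows.
\begin{itemize}
\item If $w'=w$, we predict by the guess.
\item If $w'$ properly extends $w$, we predict $0$. A mistake shows that $w'$ is a prefix of $u$. We then replace $w$ by $w'$ and make a new guess.
\item Otherwise, $p_u(w',i)$ is determined by $w$, and we predict it correctly.
\end{itemize}
The second rule causes at most $s$ mistakes. Each segment is guessed at most once, and a guess costs at most its distance from the corresponding segment of $u$.

For (b), we take the guesses from $\chi_r^\beta$. By assumption, $\dist(u,\chi_r^\beta)=k-\dist(u,\chi_r^{1-\beta})\le k/2+d/40$.

For (a), we take the first type in the list whose centers agree with those of the segments of $w$, and guess its center for the next segment. If this is not the center assigned to that segment of $u$, the type is never used again. So at most $K$ guesses differ from the true centers, and they cost at most $Ks$ mistakes. The other guesses cost at most $k/4$ in total.
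\end{proof}

\paragraph*{The times.}
Let $n$ be the largest multiple of $3$ with
\begin{equation}\label{eq:n}
n\le d-k/4-3m .
\end{equation}
A \emph{head} is a binary string of length $n$ with exactly $n/3$ ones. Fix a set of $2^{2n/3-c}$ \emph{tails}, each a binary string of length $N-n$ with exactly $m$ ones. This is possible for large $d$: we have $0\le2n/3-c\le d$ by \eqref{eq:c} and the choice of $n$, and there are at least $q^m\ge2^d$ such strings because $N-n\ge qm$.

A time is a head followed by a tail. Thus $\T\subseteq\{0,1\}^N$, and we order it lexicographically. Every time has exactly $n/3+m$ ones. The number $\binom n{n/3}2^{2n/3}$ is the largest term in the expansion of $(1+2)^n$, so
\[
|\T|=\binom n{n/3}2^{2n/3-c}\ge\frac{3^n\,2^{-c}}{n+1}\ge3^{d-k/4}\,2^{-\gamma k}\cdot2^{-O(m)}=2^k\,3^{d-k}\cdot2^{-O(m)} .
\]
This is the size claimed in Theorem~\ref{thm:lower}.

\paragraph*{The values at later points.}
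We now choose a \emph{codeword} $z(t,e)\in\{0,1\}^N$ for each time $t$ and each type $e$. The following is a standard random coding argument, adjusted for the forced bits.

\begin{lemma}\label{lem:code}
The codewords can be chosen so that $z(t,e)_r=\beta$ whenever strings of type $e$ force $\beta$ at $r$, and so that the following holds for all $J\subseteq\{1,\ldots,N\}$ and $\pi\in\{0,1\}^J$.
\begin{enumerate}[(a)]
\item If $|J|\ge c+m$, then for each time $t$, fewer than $K$ types $e$ satisfy $z(t,e)|_J=\pi$.
\item If $|J|\ge2n/3+m$, then for each head, fewer than $K$ pairs $(t,e)$ in which $t$ has this head satisfy $z(t,e)|_J=\pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose all bits that are not forced independently and uniformly. Each requirement concerns a family of at most $2^{|J|-m}$ independent codewords. Each of them matches $\pi$ with probability at most $2^{F-|J|}$. For large $d$ we have $F\le m/2$, so the probability of at least $K$ matches is at most $2^{(F-m)K}\le8^{-N}$. There are $3^N$ pairs $(J,\pi)$ and at most $2\cdot2^N$ families, and $2\cdot6^N<8^N$.
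\end{proof}

For times $t<j$, let $r(t,j)$ be the first position at which they differ. Note that $t$ has a zero there. We complete the scheme by setting
\[g(t,u,j)=z(t,e)_{r(t,j)},\qquad\text{where $e$ is the type of $u$.}\]

\paragraph*{An online learning algorithm for $H^y$ with at most $d$ mistakes.}
Let $f=f_{t,b,u}$ be the objective function, let $e$ be the type of $u$, and write $z=z(t,e)$. Insider plays the opening. If it ends at a private point, Lemma~\ref{lem:opening} gives at most $k+1\le d$ mistakes. So assume that it ends after two mistakes at public points, and let $j^*>t$ be the time from Lemma~\ref{lem:opening}.

Next comes the \emph{search}. During the search, Insider predicts $0$ at private points and maintains:
\begin{itemize}
\item a time $j$ with $f(x_j)\ne y_j$, which implies $t\le j$;
\item a common prefix $v$ of $t$ and $j$;
\item a set $J$ of positions at which $v$ has zeros, together with the bits $z_r$ for $r\in J$.
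\end{itemize}
Initially $j=j^*$, and $v$ and $J$ are empty. The \emph{score} is $|J|$ plus the number of ones in $v$.

\begin{lemma}\label{lem:search}
Insider can predict at public points so that the score grows by exactly $1$ with each mistake, and does not change otherwise.
\end{lemma}
\begin{proof}
While $v0$ is a prefix of $j$, Insider replaces $v$ by $v0$. This is valid because $t\le j$, and it does not change the score. So we may assume that either $v=j$ or $v1$ is a prefix of $j$. Let $x_i$ be the point to predict.

Suppose first that $v$ is not a prefix of $i$, and let $r$ be the first position at which they differ. If $v_r=1$, then $i<t$, so $f(x_i)=y_i$ is known. If $v_r=0$, then $i>t$ and $f(x_i)=z_r$. For $r\in J$ this value is known. For $r\notin J$, Insider predicts $0$, and after a mistake it adds $r$ to $J$.

Suppose now that $v$ is a prefix of $i$. If $v=j$, then $i=j$ and the value is known. Otherwise $v1$ is a prefix of $j$. Put $r=|v|+1$.

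If $v1$ is a prefix of $i$, Insider predicts $f(x_j)$. Were $v0$ a prefix of $t$, both $f(x_i)$ and $f(x_j)$ would equal $z_r$. So a mistake shows that $v1$ is a prefix of $t$, and Insider replaces $v$ by $v1$.

If $v0$ is a prefix of $i$, Insider predicts $y_i$. A mistake shows that $t\le i$, so $v0$ is a prefix of $t$. This in turn gives $z_r=f(x_j)$. Insider adds $r$ to $J$, replaces $v$ by $v0$, and replaces $j$ by $i$.
\end{proof}

The search ends when the score reaches $n+2m$, or with a mistake at a private point. If it never ends, Insider makes at most $2+n+2m\le d$ mistakes. Otherwise there are three cases.

\medskip
\emph{Case 1: the score reaches $n+2m$.} The score is at most $|v|$, so Insider knows the head of $t$. Since $v$ has at most $n/3+m$ ones, we have $|J|\ge2n/3+m$. By Lemma~\ref{lem:code}(b), fewer than $K$ candidates for $(t,e)$ remain.

The values at public points depend only on $(t,b,e)$. Insider follows any candidate triple until it is refuted, and so makes at most $2K$ more mistakes at public points. At private points it predicts $0$ until a mistake reveals $(t,b)$. Then it applies Lemma~\ref{lem:block}(a) on $Z_{t,b}$ and predicts $0$ on the other copies. By \eqref{eq:n}, the total number of mistakes is at most
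\begin{equation}\label{eq:total}
2+(n+2m)+2K+1+k/4+(K+1)s\le d-m+o(m)\le d .
\end{equation}

\emph{Case 2: the search ends at a private point, and $|J|\ge c+m$.} This mistake reveals $t$ and $b$. By Lemma~\ref{lem:code}(a), fewer than $K$ candidates for $e$ remain. Insider continues as in Case~1, and \eqref{eq:total} again bounds the total.

\medskip
\emph{Case 3: the search ends at a private point, and $|J|<c+m$.} Again Insider knows $t$ and $b$. From now on it treats public and private points separately.

For $i\le t$, the value $f(x_i)$ is known. For $i>t$, it equals $z_{r(t,i)}$. Insider predicts this bit correctly if $r(t,i)\in J$. Otherwise it predicts $0$, and after a mistake it adds $r(t,i)$ to $J$. Once $|J|=c+m$, Lemma~\ref{lem:code}(a) leaves fewer than $K$ candidates for $e$, and following them costs at most $K$ more mistakes. Up to that moment, the number of mistakes at public points since the opening equals the score. So, including the opening, there are at most
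\[2+(n/3+m)+(c+m)+K\]
mistakes at public points.

For the private points, Insider returns to the time $j^*$ found in the opening. Knowing $t$, it computes $r=r(t,j^*)$, and it knows the bit $\beta=f(x_{j^*})=z_r$. Codewords respect forced bits, so $u$ does not force $1-\beta$ at $r$. Insider applies Lemma~\ref{lem:block}(b) on $Z_{t,b}$ and predicts $0$ on the other copies. Including the mistake that ended the search, there are at most $1+k/2+d/40+s$ mistakes at private points.

By \eqref{eq:c} and \eqref{eq:n}, the total is at most
\[
\frac{d-k/4}3+\gamma k+\frac k2+\frac d{40}+o(d)\le\Big(\frac13+\frac5{12}+\gamma+\frac1{40}\Big)d+o(d)\le0.97d+o(d)\le d .
\]

In all cases Insider makes at most $d$ mistakes, so $\ldim(H^y)\le d$. This proves Theorem~\ref{thm:lower} and, with Theorem~\ref{thm:upper}, also Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:mult}]
For large $d$ we have $k=\lceil d/\alpha\rceil<d$. On classes of dimension at most $d$, a $k$-truncated oracle satisfies $\ell\ge\ldim(H_S)/\alpha$. So Theorem~\ref{thm:lower} and Lemma~\ref{lem:scheme} give the lower bound. For the upper bound, repeat the proof of Theorem~\ref{thm:upper} with $\ell/\alpha$ in place of $\ell-a$. The sum in \eqref{eq:calls} is then at most $48d\,\big(3\cdot(2/3)^{1/\alpha}\big)^d$.
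\end{proof}

\end{document}
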